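# The cost of backward stability in exact arithmetic for the matrix $\varphi$-functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling and recovering algorithm of Al-Mohy and Liu approximates $\varphi_0(A),\dots,\varphi_p(A)$ at a cost logarithmic in $\|A\|$. Its truncation error is equivalent to a perturbation $\Delta A$ of the input together with $p$ auxiliary perturbations. We study the price of removing these perturbations, in exact arithmetic, for algorithms made of matrix products, solves, and free linear combinations.

If any one of the $p+1$ perturbations must vanish and the others must be small, then for fixed $p\ge1$ the worst-case cost on $n\times n$ matrices is $(1+o(1))\sqrt n$. This is also the cost of exact evaluation.

For a single function $f=\sum_{j=0}^pc_j\varphi_j$ with $c_p\ne0$, we consider one formula that returns $f(A+\Delta A)$ with $\|\Delta A\|\le u\|A\|$ for all matrices of norm at most $\rho$. For fixed $u\le1/2$ and all but countably many $c_0$, its least cost is $(1+o(1))\sqrt{(1-u)\rho/\pi}$, whereas $\log_2\rho+O(1)$ suffices for the exponential. The same asymptotic formula holds for $\varphi_j$, $j\ne0,2$, if Schanuel's conjecture is true. Unconditionally, for every $j\ge1$ the lower bound holds for a translate of $\varphi_j$ depending on $\rho$ and $u$, and for large $\rho$ no formula with algebraic coefficients works for $\varphi_j$ at any cost.

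## 1. Introduction

Exponential integrators for stiff systems $y'=Ay+g(t,y)$ are assembled from the matrix functions
$$\varphi_j(A)=\sum_{k=0}^\infty\frac{A^k}{(k+j)!},\qquad j=0,1,2,\dots,$$
and from their linear combinations [10]. For dense matrices they are usually computed from a rational approximant at a scaled argument, using the identities [4], [16]
$$\varphi_j(z)=z\varphi_{j+1}(z)+\frac1{j!},\tag{1.1}$$
$$\varphi_j(2z)=2^{-j}\Big(\varphi_0(z)\varphi_j(z)+\sum_{k=1}^j\frac{\varphi_k(z)}{(j-k)!}\Big).\tag{1.2}$$
Throughout, $\|\cdot\|$ applied to a matrix is the $1$-norm, and arithmetic is exact.

For $\varphi_0=\exp$ the truncation error has a simple interpretation. Given a tolerance $u$, scaling and squaring takes $\log_2\rho+O(1)$ products and one solve, and it returns $e^{A+\Delta A}$ with $\|\Delta A\|\le u\|A\|$ whenever $\|A\|\le\rho$ [2], [9]. The sine and cosine admit results of the same kind [3].

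For $j\ge1$ the known statements have a different form. Caliari et al. [7, sect. 3.4] perturb both the matrix and the vector on which $\varphi_1(A)$ acts. Yang and Li [17, Eq. (17)] write their approximant as $(e^{A+\Delta A}-I)A^{-1}$. Schmelzer's recent work on best rational approximation [15] concerns the forward error.

The result closest to ours is that of Al-Mohy and Liu [4, sect. 3], which builds on [1]. Their outputs $R_0,\dots,R_p$ form the first block row of
$$\exp\begin{bmatrix}A+\Delta A&E+\Delta E\\0&J_p\otimes I\end{bmatrix},\qquad E=[\,I\ \ 0\ \cdots\ 0\,],\quad \Delta E=[\,\Delta E_1\ \cdots\ \Delta E_p\,],$$
where $J_p$ is the nilpotent Jordan block of order $p$. With $X=A+\Delta A$, this says that
$$R_0=e^X,\qquad R_j=\varphi_j(X)+\sum_{i=1}^j\varphi_{j-i+1}(X)\,\Delta E_i,\quad j=1:p.\tag{1.3}$$
They obtain $\|\Delta A\|\le u\|A\|$ and $\|\Delta E\|\le u$ with $O(p\log(2+\|A\|))$ operations, whatever the order of $A$.

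The block $J_p\otimes I$ needs no perturbation in this analysis. Could a better algorithm dispense with $\Delta E$ too, and return the $\varphi$-functions of a nearby matrix? We show that this cannot be done at comparable cost.

- Removing any single perturbation from (1.3) raises the cost to $(1+o(1))\sqrt n$ for $n\times n$ matrices, even when $\|A\|\le1/4$ and the coefficients may depend on $A$ (Theorem 3.1).
- Suppose that only one generic combination of the $\varphi_j$ is wanted, by a formula valid on the ball $\|A\|\le\rho$. A backward error in $A$ alone then costs $(1+o(1))\sqrt{(1-u)\rho/\pi}$ (Corollary 5.2). For $\varphi_j$ itself our lower bound needs either Schanuel's conjecture or a shift of the ball (Theorem 4.5).

The reason for the second result is that a backward stable approximant must reproduce the critical values of the function exactly. The exponential has no critical values and the cosine has two. Each $\varphi_j$ with $j\ge1$ has about $\rho/\pi$ critical points in the disc of radius $\rho$.

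Several of our tools have precedents. Square-root lower bounds by counting coefficients go back to Paterson and Stockmeyer [13]; see also [6]. Jarlebring and Lorentzon [11] study the dimension of the set of polynomials computable with a given number of products. Marker [12] used Schanuel's conjecture to find algebraically independent zeros of exponential polynomials. Lowther and Speyer proved, by interpolation and the inverse function theorem, that a function analytic on a closed disc is conformally equivalent to a polynomial; see [14]. Our upper bound uses a quantitative form of that idea.

Section 2 fixes the computational model and proves two lemmas about it. Section 3 treats the simultaneous backward error (1.3), and section 4 gives the lower bounds for a single function. In section 5 we construct a scheme of matching cost and then examine the existing algorithms. Section 6 contains our conclusions.

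## 2. Theoretical framework

We first define the algorithms under study. We then show that $L$ operations provide about $L^2$ degrees of freedom, and that almost all of them can be put to use.

A *scheme* of *cost* $L$ starts from $g_{-1}=1$ and $g_0=z$. For $i=1:L$ it forms either $g_i=P_iQ_i$ or $g_i=P_i/Q_i$, where $P_i$ and $Q_i$ are complex linear combinations of $g_{-1},\dots,g_{i-1}$. Its outputs are linear combinations of $g_{-1},\dots,g_L$, and its *type* is the list of choices between product and quotient.

The scheme is *executable* at a matrix $A$ if every divisor $Q_i(A)$ is nonsingular. Each step is then one matrix product or one solve with multiple right-hand sides. The algorithms of [4], [16], and [17] are schemes once their degree and scaling parameter are fixed, apart from any special treatment of triangular matrices. Methods that use a Schur decomposition are outside the model.

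A scheme with $k$ outputs has
$$D=\sum_{i=1}^L2(i+1)+k(L+2)=L^2+3L+k(L+2)\tag{2.1}$$
coefficients, which we collect in a vector $\xi\in\mathbb C^D$.

**Lemma 2.1.** *For each $N\ge1$ there is a nonzero polynomial $\Pi_N\in\mathbb Q[x_1,\dots,x_N]$ with the following property. If a scheme of cost at most $\sqrt N-2$ with output $r$ is executable at the scalars $\zeta_1,\dots,\zeta_N$, and $r'(\zeta_k)=0$ for all $k$, then*
$$\Pi_N\big(r(\zeta_1),\dots,r(\zeta_N)\big)=0.$$

*Proof.* Fix the cost $L$ and the type, so that $D=L^2+4L+2<N$. Consider the triples $(\xi,\zeta,v)$ such that the scheme is executable at each $\zeta_k$, with $r'(\zeta_k)=0$ and $r(\zeta_k)=v_k$. They form a constructible set defined over $\mathbb Q$. By Chevalley's theorem, so does its projection to the coordinates $(\xi,v)$.

A rational function has finitely many critical values. This projection therefore has finite fibers over $\xi$, and its dimension is at most $D$. Hence the possible vectors $v$ lie in a proper subvariety of $\mathbb C^N$ defined over $\mathbb Q$. Choose a nonzero rational polynomial vanishing on it, and multiply these polynomials over the finitely many costs and types. $\square$

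**Lemma 2.2.** *There is an absolute constant $C$ such that for each $N\ge2$ there are Laurent polynomials $q_\xi(y)$, depending polynomially on $\xi\in\mathbb C^N$, with the following properties.*

1. *A scheme of cost $\sqrt N+O(N^{3/8}\log N)$, whose only divisor is $y$, computes $q_\xi$ from $y$.*
2. *$q_\xi(y)=\sum_{k=0}^{N-1}\xi_ky^k+(\text{terms of degree at least two in }\xi)$.*
3. *$|q_\xi(y)|\le e^{CN}$ whenever $1\le|y|\le3$ and $\|\xi\|_1\le e^{-CN}$.*

*Proof.* Let $b=\lceil N^{1/8}\rceil+1\ge3$. Write each integer $0\le m<b^4$ in base $b$ as $m=m_3b^3+m_2b^2+m_1b+m_0$, and put
$$M=m_3b^3,\qquad \alpha_m=m_0M+m_1b,\qquad \beta_m=M+m_2b^2-m_0(M-1).$$
Then $\alpha_m+\beta_m=m$ and $|\alpha_m|,|\beta_m|\le b^5$. Each of $\alpha_m$ and $\beta_m$ depends on only three digits. Define recursively
$$G_m=\Big(y^{\alpha_m}+\sum_{l=0}^{M-1}\xi'_{ml}G_l\Big)\Big(y^{\beta_m}+\sum_{l=0}^{M-1}\xi''_{ml}G_l\Big).$$
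Up to terms of degree at least two in the coefficients,
$$G_m=y^m+\sum_{l=0}^{M-1}\big(\xi'_{ml}\,y^{\beta_m+l}+\xi''_{ml}\,y^{\alpha_m+l}\big).$$

Call the $b$ indices that share $(m_3,m_2,m_1)$, with $m_3\ge1$, a *group*. Within a group the exponents $\alpha_m+l$ and $\beta_m+l$ cover, respectively, the integers in
$$[\,m_1b,\ m_1b+bM)\quad\text{and}\quad[\,M+m_2b^2-(b-1)(M-1),\ 2M+m_2b^2).$$
Since $m_1b\le M$ and $m_2b^2+b-1\le M$, together they cover $[(3-b)M,\,bM)$. The total length of these intervals over all groups is
$$\sum_{m_3=1}^{b-1}b^2(2b-3)m_3b^3=b^6(b-1)\big(b-\tfrac32\big)\ge(b-1)^8\ge N.$$

Translate the interval of each group $\mathcal G$ by an integer $\Lambda_{\mathcal G}\in[0,b^8]$, so that the translates lie end to end starting from $0$. Set
$$q=\sum_{\mathcal G}y^{\Lambda_{\mathcal G}}\sum_{m\in\mathcal G}(G_m-y^m).$$
For every $0\le k<N$, some coefficient $\xi'_{ml}$ or $\xi''_{ml}$ multiplies $y^k$ in the linear part of $q$. Choose one such coefficient and call it $\xi_k$. Setting all unchosen coefficients to zero gives property 2.

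For property 1, form $y^{-1}$. Then form by binary powering all $y^{\alpha_m}$, $y^{\beta_m}$, $y^{\Lambda_{\mathcal G}}$, and $y^{\min\mathcal G}$, and also form $1+y+\dots+y^{b-1}$. This takes $O(b^3\log b)$ products. The $G_m$ take $b^4=\sqrt N+O(N^{3/8})$ products, and each group takes two more.

For property 3, let $\|\xi\|_1\le3^{-2b^5}/4$, and assume inductively that $|G_l|\le4|y|^l$ for $l<m$. Each sum in the definition of $G_m$ then has modulus at most $3^{-b^5}\le\min(|y^{\alpha_m}|,|y^{\beta_m}|)$. Hence $|G_m|\le4|y|^m$. It follows that $|q|\le5b^43^{b^8+b^4}$, and $b^8=O(N)$. $\square$

**Corollary 2.3.** *Let $A\in\mathbb C^{n\times n}$, $n\ge2$, and let $f$ be entire. Some scheme of cost $\sqrt n+O(n^{3/8}\log n)$, with coefficients depending on $A$ and $f$, returns $f(A)$ exactly.*

*Proof.* Choose $c$ so that $Y=A+cI$ is nonsingular. The algebra $\mathbb C[A]$ contains $Y^{-1}$ and $f(A)$, and is spanned by $I,Y,\dots,Y^{n-1}$. Take $N=n$ in Lemma 2.2. The map $\xi\mapsto q_\xi(Y)$ into $\mathbb C[A]$ vanishes at $0$ and has a surjective derivative there. Its image therefore contains $\epsilon f(A)$ for some $\epsilon\ne0$, and rescaling the output is free. $\square$

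## 3. Backward error analysis

In this section we show that every perturbation in (1.3) is needed. For comparison, take $\|A\|\le1/4$, $u=2^{-53}$, and one of the values $p\le10$ tabulated in [4]. Padé degree $6$ without scaling then achieves (1.3) in $p+5$ operations, for every $n$.

**Theorem 3.1.** *Let $p\ge1$ and $n\ge2$. For almost every $\lambda\in[-\frac14,\frac14]^n$ having entries of both signs, the matrix $A=\operatorname{diag}(\lambda)$ has the following property. Suppose that a scheme of cost $L$, whose coefficients may depend on $A$, is executable at $A$ and has outputs satisfying (1.3) with*
$$\|\Delta A\|\le\tfrac12\|A\|,\qquad\|\Delta E\|\le\tfrac12.$$
*If at least one of $\Delta A,\Delta E_1,\dots,\Delta E_p$ is zero, then*
$$L>\sqrt n-p/2-2.$$
*Conversely, for every $A\in\mathbb C^{n\times n}$ all the perturbations can be made zero at cost $\sqrt n+p+O(n^{3/8}\log n)$.*

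*Proof.* The converse follows from Corollary 2.3 with $f=\varphi_p$ and the recurrence (1.1). For the lower bound, let $r_0,\dots,r_p$ be the outputs, so that $R_j=r_j(A)$.

*Reduction to scalars.* Since $\|X\|\le3/8$, the matrix $X$ is the principal logarithm of $R_0$, and so it is diagonal. As $\varphi_1(X)$ is nonsingular, induction on $j$ in (1.3) shows that each $\Delta E_j$ is diagonal. The function $r_0$ is not constant. Otherwise $X$ would be a multiple of $I$, and then
$$\|\Delta A\|\ge\tfrac12\big(\max_k\lambda_k-\min_k\lambda_k\big)>\tfrac12\|A\|.$$

*Each eigenvalue solves a nontrivial equation.* Put $\beta_0=1$, and define rational functions $\beta_1,\dots,\beta_p$ of $z$ by
$$\sum_{j=1}^pr_jt^{j-1}\equiv(r_0-e^t)\sum_{j=1}^p\beta_jt^{j-1}\pmod{t^p}.$$
Fix $k$ with $r_0(\lambda_k)\ne1$. Let $\mu$ and $\epsilon_i$ be the $k$th diagonal entries of $X$ and $\Delta E_i$. Then $r_0(\lambda_k)=e^\mu$, so $\mu\neq0$. Because $\sum_{j\ge1}\varphi_j(\mu)t^{j-1}=(e^\mu-e^t)/(\mu-t)$, relation (1.3) becomes
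$$(\mu-t)\sum_{j=1}^p\beta_j(\lambda_k)t^{j-1}\equiv1+\sum_{i=1}^p\epsilon_it^{i-1}\pmod{t^p}.$$
Comparing coefficients gives, for $j=1:p$,
$$\mu\beta_j(\lambda_k)-\beta_{j-1}(\lambda_k)=\epsilon_j,\qquad\mu^j\beta_j(\lambda_k)=1+\sum_{i=1}^j\mu^{i-1}\epsilon_i.\tag{3.1}$$
The last sum has modulus at most $\frac12(1-\frac38)^{-1}<1$, so $\beta_j(\lambda_k)\ne0$.

If $\Delta A=0$, put $\psi(z)=z$. Otherwise choose $j$ with $\Delta E_j=0$ and put $\psi=\beta_{j-1}/\beta_j$. In both cases $\psi$ is rational and $\mu=\psi(\lambda_k)$, so $\lambda_k$ is a zero of $r_0-e^\psi$.

This zero is isolated. If it were not, we would have $r_0'/r_0=\psi'$ identically. But $r_0'/r_0$ has a nonzero residue at a zero or pole of $r_0$, while the derivative of a rational function has only zero residues.

For the remaining indices $k$, the number $\lambda_k$ is an isolated zero of $r_0-1$.

*Counting dimensions.* Fix the cost, the type, the vanishing perturbation, and for each $k$ the choice $H_k\in\{r_0-e^\psi,\ r_0-1\}$. There are countably many such choices. The functions $H_k(\xi,\lambda_k)$ are holomorphic on the open subset of $\mathbb C^D\times\mathbb C^n$ where the divisors occurring in them are nonzero. Let $Z$ be their common zero set. We have shown that our point $(\xi,\lambda)$ is isolated in the fiber of $Z$ over $\xi$. Thus $Z$ has local dimension at most $D$ there.

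A holomorphic image of an analytic set of dimension at most $D$ lies in countably many complex submanifolds of dimension at most $D$. This follows from the rank theorem by induction on the dimension; see [8]. If $D<n$, each such submanifold of $\mathbb C^n$ lies locally in the zero set of a nonzero holomorphic function, and so it meets $\mathbb R^n$ in a null set.

Outside a null set of $\lambda$, we therefore have by (2.1)
$$n\le D=L^2+(p+4)L+2p+2<(L+p/2+2)^2.\qquad\square$$

## 4. Computational cost analysis for a single function

Theorem 3.1 exploits the fact that several outputs share one matrix $X$. We now ask for only one output. We first show that it must inherit the critical values of the target function, and then study the algebraic relations among those values.

Let $f$ be entire, $\rho>0$, and $0<u\le1/2$. A scheme with output $r$ is *$(\rho,u)$-stable for $f$* if, for all square matrices $A$ of all orders with $\|A\|\le\rho$, it is executable at $A$ and
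$$r(A)=f(A+\Delta A)\quad\text{for some }\Delta A\text{ with }\|\Delta A\|\le u\|A\|.$$
Let $C_f(\rho,u)$ be the least cost of such a scheme. Here one scheme serves the whole ball, as in the threshold-based analyses of [2], [4], and [9]. For fixed $u$ we have $C_{\exp}(\rho,u)\le\log_2\rho+O(1)$ as $\rho\to\infty$.

**Lemma 4.1.** *Let $r$ be the output of a scheme that is $(\rho,u)$-stable for a nonconstant entire function $f$. If $f'(z_*)=0$ and $|z_*|<(1-u)\rho$, then there is $\zeta$ with $|\zeta|<\rho$, $r'(\zeta)=0$, and $r(\zeta)=f(z_*)$.*

*Proof.* We have $r(0)=f(0)$. For small $\lambda\ne0$ we have $r(\lambda)=f(\mu)$ with $0<|\mu|<2|\lambda|$, and then $f(\mu)\ne f(0)$. So $r$ is not constant, and we can choose $\lambda$ with
$$r'(\lambda)\ne0,\qquad|z_*|+2|\lambda|<(1-u)\rho.$$

Put $\rho'=\rho-|\lambda|$ and $A=\lambda I+\rho'J_n$. The matrix $r(A)$ is upper triangular Toeplitz with a nonzero first superdiagonal. It is therefore nonderogatory, and only the upper triangular Toeplitz matrices commute with it. Since $A+\Delta A$ commutes with $f(A+\Delta A)=r(A)$, we obtain
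$$\Delta A=\sum_{k<n}d_{nk}J_n^k,\qquad\sum_{k<n}|d_{nk}|=\|\Delta A\|\le u\rho.$$

Let $\psi_n(z)=z+\sum_{k<n}d_{nk}\big((z-\lambda)/\rho'\big)^k$. Then $r(A)=f(\psi_n(A))$, so $r-f\circ\psi_n$ vanishes to order at least $n$ at $\lambda$. By Montel's theorem a subsequence of the $\psi_n$ converges locally uniformly on $|z-\lambda|<\rho'$. Its limit $\psi$ satisfies
$$r=f\circ\psi,\qquad|\psi(z)-z|\le u\rho.$$
On a circle about $\lambda$ of radius slightly less than $\rho'$ we have $|z-z_*|>u\rho$. Rouché's theorem gives a point $\zeta$ inside it with $\psi(\zeta)=z_*$, and the chain rule gives $r'(\zeta)=0$. $\square$

Together with Lemma 2.1 this yields a criterion. If $z_1,\dots,z_N$ are critical points of $f$ in $|z|<(1-u)\rho$, then
$$\Pi_N\big(f(z_1),\dots,f(z_N)\big)\ne0\quad\Longrightarrow\quad C_f(\rho,u)>\sqrt N-2.\tag{4.1}$$

From now on,
$$f=\sum_{j=0}^pc_j\varphi_j,\qquad p\ge1,\quad c_p\ne0.\tag{4.2}$$
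Thus $f=ae^z+b$, where $a=\sum_jc_jz^{-j}$ and $b$ is a polynomial in $1/z$ of degree $p$ without constant term. Define the rational functions
$$\sigma=-\frac{b'}{a+a'},\qquad\tau=a\sigma+b.$$
Call a critical point $z$ of $f$ *regular* if $z\ne0$ and $b'(z)\ne0$. This excludes only finitely many points. Since $f'=(a+a')e^z+b'$, at a regular critical point
$$e^z=\sigma(z),\qquad f(z)=\tau(z).\tag{4.3}$$

Neither $\sigma$ nor $\tau$ is constant. If $\sigma$ were constant, $f'=(a+a')(e^z-\sigma)$ would have a pole at $0$, since $a+a'$ has a pole of order $p+1\ge2$ there. If $\tau$ were a constant $\kappa$, then $b'/(b-\kappa)=1+a'/a$, which fails at infinity.

Choose $Y>0$ so that on $|\operatorname{Im}z|\ge Y$ the functions $a+a'$, $\sigma$, and $\tau$ have no zeros or poles, and $|\sigma'/\sigma|\le1/2$. Fix a branch of $\log\sigma$ on $\operatorname{Im}z\ge Y$. Its imaginary part is bounded.

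**Lemma 4.2.** *For $\omega$ in some half-plane $\operatorname{Re}\omega\ge\omega_0\ge1$, the equation*
$$z=2\pi i\omega+\log\sigma(z),\qquad\operatorname{Im}z\ge Y,\tag{4.4}$$
*has a unique solution $z(\omega)=2\pi i\omega+O(\log|2\omega|)$, which is holomorphic in $\omega$. The function $f$ has $\rho/\pi+O(\log\rho)$ critical points in $|z|<\rho$, and all but finitely many of its critical points are simple.*

*Proof.* The right-hand side of (4.4) has Lipschitz constant at most $1/2$ in $z$, so there is at most one solution for any $\omega$. For large $\operatorname{Re}\omega$ it maps the half-plane $\operatorname{Im}z\ge Y$ into its interior, so a solution exists. The solution is holomorphic by the implicit function theorem, and the estimate follows from $\log\sigma(z)=O(\log(2+|z|))$.

On $\operatorname{Im}z\ge Y$ we have $f'=(a+a')\,\sigma\,(e^{z-\log\sigma}-1)$. The critical points there are thus simple, and they are the solutions of (4.4) with integer $\omega$. These integers are bounded below because $\operatorname{Im}\log\sigma$ is bounded. Hence $\rho/(2\pi)+O(\log\rho)$ of these points lie in $|z|<\rho$.

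The half-plane $\operatorname{Im}z\le-Y$ is treated in the same way. The strip between the two contains finitely many critical points, as one sees by comparing $|e^z|$ with $|\sigma(z)|$. $\square$

The next two lemmas exclude algebraic relations among the critical points.

**Lemma 4.3.** *Let $K$ be an algebraically closed field of characteristic zero, let $s\in K(Z)$ be nonconstant, and let $Z_1,\dots,Z_m$ be algebraically independent over $K$. Let $W=\gamma+\sum_iq_iZ_i$, where $\gamma\in K$ and the $q_i\in\mathbb Q$ are not all zero, and let $d\geq1$ be a common denominator of the $q_i$. Suppose that*
$$s(W)^d=\kappa\prod_is(Z_i)^{dq_i}$$
*for some nonzero $\kappa\in K$. Then for some $i$ either $W=Z_i$, or else $W=\gamma-Z_i$ and $s(\infty)\notin\{0,\infty\}$.*

*Proof.* Let $\zeta\in K$ be a zero or pole of $s$. The irreducible polynomial $W-\zeta$ occurs on the left with nonzero exponent, so it is proportional to some $Z_i-\zeta'$. Hence only one $q_i$ is nonzero. Comparing degrees as rational functions of $Z_i$ gives $q_i=\pm1$.

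If $q_i=1$, the finite nonempty set of zeros and poles of $s$ in $K$ is invariant under translation by $\gamma$, so $\gamma=0$. If $q_i=-1$, then $s(\gamma-Z)s(Z)$ is a nonzero constant, so $s(\infty)$ is finite and nonzero. $\square$

We use the following case of Ax's theorem [5, Thm. 3]. If $z_1,\dots,z_m$, $m\ge1$, are holomorphic on a plane domain and linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

*Schanuel's conjecture* is the unproved analogue for numbers. It asserts that if $z_1,\dots,z_m\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathbb Q(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})$ has transcendence degree at least $m$.

**Lemma 4.4.** *Let $t,z_1,\dots,z_N$ be nonconstant holomorphic functions on a plane domain, with the $z_k$ distinct. Suppose that $e^{z_k}=s(z_k)$ for all $k$, where $s\in\mathbb C(t)(Z)$ is nonconstant in $Z$. If $s(\infty)=0$, or if no sum $z_k+z_l$ is constant, then $z_1,\dots,z_N$ are algebraically independent over $\mathbb C(t)$.*

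*Proof.* Renumber so that $z_1,\dots,z_m$ is a maximal subfamily that is linearly independent over $\mathbb Q$ modulo constants. The field $\mathbb C(t,z_1,\dots,z_m)$ contains $e^{z_1},\dots,e^{z_m}$. By Ax's theorem, $z_1,\dots,z_m$ are algebraically independent over $\mathbb C(t)$, and hence over its algebraic closure $K$.

If $m<N$, then $z_N=\gamma+\sum_{i\le m}q_iz_i$ with $\gamma\in\mathbb C$ and rational $q_i$, not all zero. Exponentiating gives the hypothesis of Lemma 4.3 with $W=z_N$. Both of its conclusions contradict our assumptions. $\square$

**Theorem 4.5.** *Let $f$ be as in (4.2) and let $0<u\le1/2$.*

*(a) Fix $c_1,\dots,c_p$. For all but countably many $c_0\in\mathbb C$ there is $\rho_0$, independent of $u$, such that*
$$C_f(\rho,u)\ge\sqrt{(1-u)\rho/\pi}-3,\qquad\rho\ge\rho_0.\tag{4.5}$$

*(b) For every such $f$, in particular for $f=\varphi_j$ with $j\ge1$, and for every $\rho>0$, there is $c\in\mathbb C$, depending on $\rho$ and $u$, such that*
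$$C_{f(c+\,\cdot\,)}(\rho,u)>\sqrt{(1-u)\rho/\pi}-2.$$

*(c) Assume Schanuel's conjecture. Then (4.5) holds, for some $\rho_0$, for each $f=\varphi_j$ with $j\ne0,2$. It holds for $f=\varphi_2$ with $2\pi$ in place of $\pi$.*

*Proof.* (a) Write $t=c_0$ and $f=te^z+g$. The critical points of $f$ are the solutions of $G(z)=t$, where $G=-e^{-z}g'$ is a nonconstant entire function. Discard the countably many $t$ that are critical values of $G$.

For any remaining $t$, any $N$ distinct critical points of $f$ extend to distinct holomorphic branches $z_1(t),\dots,z_N(t)$ of $G^{-1}$ on a disc with rational center and radius. A branch is determined by its value at the center, so there are only countably many such tuples of branches.

The branches satisfy (4.3), with $\sigma$ and $\tau$ now regarded as nonconstant rational functions over $\mathbb C(t)$. At infinity, $a+a'$ has the value $t$ and $b'$ vanishes, so $\sigma(\infty)=0$. By Lemma 4.4 the $z_k$ are algebraically independent over $\mathbb C(t)$. So are the critical values $v_k=\tau(z_k)$, because $z_k$ is algebraic over $\mathbb C(t,v_k)$.

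The holomorphic function $\Pi_N(v_1(t),\dots,v_N(t))$ therefore has only countably many zeros. Discard these zeros for all $N$ and all tuples. For the remaining $t$, the criterion (4.1) applies to the set of all critical points in $|z|<(1-u)\rho$. By Lemma 4.2 there are $(1-u)\rho/\pi+O(\log\rho)$ of them, which gives (4.5).

(b) Let $N=\lceil(1-u)\rho/\pi\rceil$. Put $t=e^{2\pi i\omega}$ and $z_k(\omega)=z(\omega+k)$ for $k=1:N$. By (4.4) these functions are distinct and satisfy $e^{z_k}=t\sigma(z_k)$. No sum $z_k+z_l=4\pi i\omega+O(\log|2\omega|)$ is constant. Lemma 4.4 thus shows that
$$F(\omega)=\Pi_N\big(\tau(z_1(\omega)),\dots,\tau(z_N(\omega))\big)$$
is not identically zero.

The function $F$ is holomorphic with polynomial growth on $\operatorname{Re}\omega\ge\omega_0$, so it becomes bounded after division by a power of $\omega$. By the Blaschke condition, the reciprocals of its large integer zeros have a finite sum. Hence $F(\omega)\ne0$ for arbitrarily large integers $\omega$.

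For integer $\omega$ the points $z_k(\omega)$ are critical points of $f$, with critical values $\tau(z_k(\omega))$. Let $c=z(\omega+(N+1)/2)$. Differentiating (4.4) shows that $z'(\omega)\to2\pi i$ as $\omega\to+\infty$, so
$$\max_k|z_k(\omega)-c|\to\pi(N-1)<(1-u)\rho.$$
Now apply (4.1) to $f(c+\,\cdot\,)$ for a large integer $\omega$ with $F(\omega)\neq0$.

(c) For $f=\varphi_j$ the functions $\sigma$ and $\tau$ have rational coefficients, and
$$\sigma(z)\sim-\frac{z^{j-2}}{(j-1)!},\qquad z\to\infty.$$
Let $z_1,\dots,z_N$ be the regular critical points in $|z|<(1-u)\rho$. If $j=2$, keep only those in the open upper half-plane. Renumber so that $z_1,\dots,z_m$ is a basis of their span over $\mathbb Q$. By (4.3) and Schanuel's conjecture, $z_1,\dots,z_m$ are algebraically independent.

If $m<N$, then Lemma 4.3 with $K=\overline{\mathbb Q}$, $\gamma=0$, and $W=z_N$ gives $z_N=-z_i$ for some $i$, and $\sigma(\infty)\notin\{0,\infty\}$. The second statement forces $j=2$, and then the first contradicts our choice of half-plane. Thus $m=N$, and the values $\tau(z_k)$ are algebraically independent. The result follows from (4.1) and the counts in Lemma 4.2 and its proof. $\square$

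No translate of the exponential behaves as in (b), since $e^{c+z}=e^ce^z$ costs at most $\log_2\rho+O(1)$ for every $c$.

## 5. Proposed and existing algorithms

We now construct a scheme that attains the bound (4.5) asymptotically. It establishes sharpness and is not intended for floating-point use. We then return to the algorithms in the literature.

### 5.1. A scheme of matching cost

The scheme runs scaling and recovering to very high accuracy. It then adds a small correction from Lemma 2.2 that makes the critical values exact.

**Theorem 5.1.** *Let $f$ be as in (4.2). As $\rho\to\infty$, uniformly for $e^{-\rho}\le u\le1/2$,*
$$C_f(\rho,u)\le\sqrt{(1-u)\rho/\pi}+O(\rho^{3/8}\log\rho).$$

*Proof.* Implied constants depend only on $f$. Put $\gamma=1-u+u/\rho$. We shall find a radius $R\in[\gamma\rho+1,\gamma\rho+2]$, a scheme of the stated cost that is executable on $|z|\le R$, and a function $w$ such that the output $r$ satisfies
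$$r(z)=f\big(z+zw(z)\big),\qquad\|w\|_\infty\le\frac{u}{\rho R}.\tag{5.1}$$
Here $w$ belongs to the Banach space $\mathcal A$ of functions continuous on $|z|\le R$ and holomorphic inside, with the supremum norm.

This suffices. If $\|A\|\le\rho$, then $B=\gamma A$ has norm at most $R-1$, and Cauchy's estimates give $\|w(B)\|\le R\|w\|_\infty\le u/\rho$. Thus $r(\gamma A)=f(B+Bw(B))$, and
$$\|B+Bw(B)-A\|\le(1-\gamma+u/\rho)\|A\|=u\|A\|.$$

*Choice of the radius.* Let $h(z)=zf'(z)$. Let $\Omega$ be the monic polynomial whose zeros are those of $h$ in $|z|\le4\rho$, with multiplicities. Its degree is $O(\rho)$ by Lemma 4.2. We can therefore choose $R$ so that the circle $\Gamma=\{|z|=R\}$ has distance at least $\delta$ from all these zeros, where $1/\delta=O(\rho)$.

On $|z|=5\rho$, and hence inside, $|h/\Omega|\le e^{C\rho}$ for a constant $C$. Thus $C\rho-\log|h/\Omega|$ is nonnegative and harmonic on $|z|<4\rho$. It is $O(\rho\log\rho)$ at any fixed point where $h\ne0$. By Harnack's inequality it is $O(\rho\log\rho)$ throughout $|z|\le2\rho$. Since $|\Omega|\ge\delta^{\deg\Omega}$ on $\Gamma$, we obtain
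$$\min_\Gamma|h|\ge e^{-O(\rho\log\rho)}.\tag{5.2}$$

*The linearized problem.* Let $N=(1-u)\rho/\pi+O(\log\rho)$ be the number of zeros of $h$ inside $\Gamma$, and let $\Omega_0$ be the corresponding monic factor of $\Omega$. Put $y=2+z/R$, so that $1\le|y|\le3$ on the disc. Give $\mathbb C^N\times\mathcal A$ the norm $\|\xi\|_1+\|w\|_\infty$, and define a holomorphic map into $\mathcal A$ by
$$\Psi(\xi,w)=f(z+zw)-f(z)-q_\xi(y).$$
Then $\Psi(0)=0$ and $\Psi'(0)(\xi,w)=hw-\sum_k\xi_ky^k$.

For $g\in\mathcal A$, the Hermite interpolant of degree less than $N$ at the zeros of $\Omega_0$ is
$$P(z)=\frac1{2\pi i}\int_\Gamma\frac{\Omega_0(\zeta)-\Omega_0(z)}{\zeta-z}\,\frac{g(\zeta)}{\Omega_0(\zeta)}\,d\zeta.$$
Define $Sg=(\xi,w)$ by $\sum_k\xi_ky^k=-P$ and $w=(g-P)/h$. Then $S$ is a linear right inverse of $\Psi'(0)$.

For $|z|\le3R$ we have $|\Omega_0'(z)|\le N(4R)^{N-1}$, and hence
$$|P(z)|\le RN(4R)^{N-1}\delta^{-N}\|g\|_\infty.$$
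The disc $|z|\le3R$ contains the disc $|y|\le1$, so each $|\xi_k|$ obeys the same bound. The function $w$ is bounded on $\Gamma$, and hence inside, by means of (5.2). Together with Lemma 2.2(3), this gives a number $K=e^{O(\rho\log\rho)}$, $K\ge1$, such that $\|S\|\le K$ and $\|\Psi\|_\infty\le K$ on the ball of radius $1/K$.

*The nonlinear problem.* The map $\Phi=\Psi\circ S$ is holomorphic and bounded by $K$ on the ball of radius $K^{-2}$ in $\mathcal A$. It satisfies $\Phi(0)=0$ and $\Phi'(0)=I$. On the ball of half that radius, Cauchy's estimate gives $\|\Phi'(g)\|\le2K^3$, and the Schwarz lemma then gives
$$\|\Phi'(g)-I\|\le6K^5\|g\|_\infty.$$

Let $T$ be a polynomial with $\epsilon:=\|T-f\|_\infty\le K^{-5}/24$. The map $g\mapsto g-\Phi(g)+T-f$ sends the closed ball of radius $2\epsilon$ into itself, with Lipschitz constant at most $1/2$. Let $g$ be its fixed point and let $(\xi,w)=Sg$. Then
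$$f(z+zw)=T(z)+q_\xi(y),\qquad\|w\|_\infty\le2K\epsilon.$$
Since $u\ge e^{-\rho}$, the function $r=T+q_\xi$ satisfies (5.1) provided that
$$\epsilon\le e^{-C'\rho\log\rho}\tag{5.3}$$
for a sufficiently large constant $C'$.

*The polynomial $T$.* Let $t_d$ be the Taylor polynomial of degree $d$ of the exponential, with $t_{-1}=0$. For an integer $\kappa\ge\max(2,p)$ put $d=\kappa^2$ and $s=\kappa+\lceil2\log_2R\rceil$, and define
$$T_0(z)=t_d(2^{-s}z)^{2^s},\qquad T_j=\frac{T_0-t_{j-1}}{z^j},\qquad T=\sum_{j=0}^pc_jT_j.$$
These are polynomials because $T_0-e^z=O(z^{d+1})$.

For $|z|\le R$ the number $x=2^{-s}z$ satisfies $|x|\le2^{-s/2}$ and $|e^{-x}t_d(x)-1|\le|x|^{d+1}$. Since $2^s|x|^{d+1}\le2^{-\kappa^3/4}$, it follows that
$$\|T_0-\varphi_0\|_\infty\le2e^R\,2^{-\kappa^3/4}.$$
By the maximum principle the same bound holds for $T_j-\varphi_j=(T_0-\varphi_0)/z^j$. Hence (5.3) holds with $\kappa=O((\rho\log\rho)^{1/3})$.

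To evaluate the $T_j$, first compute $(t_d(x)-t_{p-1}(x))/x^p$ in $O(\kappa)$ products by the Paterson–Stockmeyer method [13]. Then apply (1.1) to reach the lower indices, and apply (1.2) $s$ times for $j=0:p$.

This produces exactly the $T_j$. Indeed, (1.2) remains true when $\varphi_k(x)$ is replaced by $(V-t_{k-1}(x))/x^k$ and $\varphi_j(2x)$ by $(V^2-t_{j-1}(2x))/(2x)^j$, with $V$ an indeterminate. The reason is that it holds for $V=e^x$, which is transcendental over $\mathbb C(x)$.

Thus $T$ costs $O(\kappa+s)=O(\rho^{3/8})$ products. The correction $q_\xi$ costs $\sqrt N+O(N^{3/8}\log N)$, and its only divisor $y$ has no zero in $|z|\le R$. $\square$

Theorems 4.5 and 5.1 together give the following result.

**Corollary 5.2.** *Fix $0<u\le1/2$ and $c_1,\dots,c_p$, with $p\geq1$ and $c_p\ne0$. For all but countably many $c_0$, the function $f=\sum_{j=0}^pc_j\varphi_j$ satisfies*
$$C_f(\rho,u)=\sqrt{(1-u)\rho/\pi}+O(\rho^{3/8}\log\rho),\qquad\rho\to\infty.$$
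*If Schanuel's conjecture is true, the same holds for $f=\varphi_j$, $j\ne0,2$.*

For these functions, the largest norm that $L$ operations can serve is $(1+o(1))\pi L^2/(1-u)$. When $\Delta E$ is allowed, the algorithm of [4] serves norms that grow exponentially with $L$.

### 5.2. Existing algorithms

The approximants of Al-Mohy and Liu [4], Skaflestad and Wright [16], and Yang and Li [17] have rational coefficients. For such approximants no conjecture is needed: on a large ball, no choice of degree or scaling parameter gives a small backward error in $A$ alone. For $\varphi_1$ the failure is already visible on $2\times2$ matrices.

**Theorem 5.3.** *(a) Let $j\ge1$ and let $z_*$ be a regular critical point of $\varphi_j$. If $(1-u)\rho>|z_*|$, then no scheme with algebraic coefficients is $(\rho,u)$-stable for $\varphi_j$.*

*(b) Let $z_*$ be a nonzero solution of $e^{-z}=1-z$ of least modulus. Let $r_\nu$ be rational functions with algebraic coefficients that converge to $\varphi_1$ uniformly near $z_*$. Then there are $2\times2$ matrices $A_\nu\to z_*I$ such that every solution $X$ of $\varphi_1(X)=r_\nu(A_\nu)$ satisfies*
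$$\|X-A_\nu\|\ge(1-o(1))\|A_\nu\|,\qquad\nu\to\infty.$$

*Proof.* (a) We have $z_*\ne0$ and $e^{z_*}=\sigma(z_*)$, so $z_*$ is transcendental by the Hermite–Lindemann theorem. Hence $v=\varphi_j(z_*)=\tau(z_*)$ is transcendental too. Every critical value of a rational function with algebraic coefficients is algebraic, so Lemma 4.1 gives the claim.

(b) For $\varphi_1$ we have $\sigma(z)=\tau(z)=1/(1-z)$. Thus $z_*$ is a regular critical point, with transcendental critical value $v=e^{z_*}=1/(1-z_*)$. By Hurwitz's theorem, for large $\nu$ there are $\lambda_\nu\to z_*$ with $r_\nu(\lambda_\nu)=v$. Since $v$ is transcendental, $r_\nu'(\lambda_\nu)\ne0$.

Let $A_\nu=\lambda_\nu I+\nu^{-1}J_2$. Any solution $X$ commutes with
$$r_\nu(A_\nu)=vI+\nu^{-1}r_\nu'(\lambda_\nu)J_2,$$
so it has the form $X=\mu I+\eta J_2$. Comparing entries gives $\varphi_1(\mu)=v$ and $\varphi_1'(\mu)\ne0$. In particular $w=z_*-\mu$ is nonzero.

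Using $1+vz_*=v$, we can rewrite $e^\mu=1+v\mu$ as $e^{-w}=1-w$. Hence $|w|\ge|z_*|$ by the choice of $z_*$, and
$$\|X-A_\nu\|\ge|\mu-\lambda_\nu|\ge|z_*|-|\lambda_\nu-z_*|.$$
The claim follows because $\|A_\nu\|\to|z_*|$. $\square$

Numerically, $z_*\approx-2.089\pm7.461i$ in part (b), so the matrices have norm about $7.75$. Part (b) applies to the approximants of [4] with a fixed Padé degree and a scaling parameter tending to infinity. Their perturbations $\Delta A$ and $\Delta E$ in (1.3) tend to zero, while the relative backward error in $A$ alone stays above $1-o(1)$.

## 6. Conclusions

For algorithms built from products and solves, the form of the backward error result of Al-Mohy and Liu cannot be simplified at comparable cost. Suppressing any one of its $p+1$ perturbations is, in the worst case, asymptotically as expensive as exact evaluation. For a single generic combination of $\varphi$-functions, one formula with a small backward error in $A$ alone on $\|A\|\le\rho$ costs about $\sqrt{\rho/\pi}$ operations. A number logarithmic in $\rho$ suffices when $\Delta E$ is allowed.

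Two questions remain for the individual functions $\varphi_j$. On balls centered at the origin, and with arbitrary complex coefficients, our lower bound is conditional on Schanuel's conjecture. For $\varphi_2$, whose critical points occur in pairs $\pm z$, the conditional lower bound and the upper bound differ by a factor $\sqrt2$.

All our results concern truncation errors. They do not address the rounding error question raised at the end of [4], but they show that an analysis of that algorithm has to allow more than a perturbation of $A$.
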